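\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}

\title{Learning smooth neural networks from dependent data\\ under concentration alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for dependent data are usually proved for one model of dependence at a time, such as mixing time series or Dobrushin's condition. In these models it is comparatively easy to show that the training error of one fixed hypothesis concentrates. The work lies in making this uniform over a class. We show that for networks built from sigmoid, GELU, softmax, normalization and ReLU gates, including transformers, this second step needs no assumption on the dependence. Under every data distribution, the classifiers computed by a network with $p$ unrestricted real weights and size $G$ are covered by $\exp(O(p^4G^2+p^2\log(1/\eps)))$ brackets of width $\eps$. Hence polynomially many samples suffice whenever single events obey Hoeffding's inequality. If they obey Bernstein's inequality, the i.i.d.\ VC rate holds up to a lower order term. Both statements fail for general classes of VC dimension two. The proof gives a cutting lemma for Pfaffian hypersurfaces whose size is singly exponential in a polynomial of the dimension.
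\end{abstract}

\section{Introduction}

A learning algorithm chooses its hypothesis after seeing the training set. To guarantee that it generalizes, one usually proves uniform convergence: all hypotheses in the class have training error close to their test error. For i.i.d.\ samples, symmetrization reduces this to a statement about one hypothesis at a time, and the price is measured by the VC dimension.

Data collected on a social network, over a spatial domain or along a trajectory is not independent. Concentration for a single hypothesis survives under many kinds of dependence, but symmetrization often does not. The work of Dagan, Daskalakis, Dikkala and Jayanti \cite{DDDJ} shows the difficulty clearly. Under Dobrushin's condition, concentration was already available to them. Yet their uniform convergence bound needed a stronger assumption, and their compression-based learner needed control of the sample after conditioning on part of it. They left uniform convergence under Dobrushin's condition open, and suggested that general sufficient conditions could extend the theory to other kinds of dependence. Chen, Liang and Wang \cite{CLW} recently settled the Dobrushin case.

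We pursue the general question, with the weakest possible condition: \emph{is concentration of each fixed event already enough?} For arbitrary VC classes it is not (Section~\ref{sec:compare}). We prove that it is enough for Pfaffian classes, which include the standard smooth neural architectures, and that the cost is polynomial in the size of the model.

\subsection{Our Results}

\textbf{Setting:} The training set $\bS$ has an arbitrary joint law, and $D$ is the test distribution. We assume only that the empirical frequency of each fixed event concentrates around its probability under $D$, as it would for $n$ independent samples. We assume no ordering, graph or bound on conditional distributions. The weights and inputs are unrestricted, and $D$ need not have a density or a margin.

Our first main result is deterministic. A bracket is a pair of nested sets, and it covers all sets that lie between them.

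\begin{informal}[Brackets for Smooth Networks]
Consider a network with $p$ weights and $G$ inputs and gates, where the gates are the usual activations, softmax and normalization. For every distribution, its classifiers are covered by $\exp(O(p^4G^2+p^2\log(1/\eps)))$ brackets of width $\eps$.
\end{informal}

Thus the network behaves like a finite class for every sampling process. This gives our second main result.

\begin{informal}[Uniform Convergence under Concentration Alone]
If fixed events satisfy Hoeffding's inequality, then with probability $99/100$ all classifiers of the network have generalization gap $O\big(\sqrt{(p^4G^2+p^2\log n)/n}\big)$. If they satisfy Bernstein's inequality and the class has VC dimension $V$, the gap is
\[
O\left(\sqrt{\frac Vn}+\frac{p^4G^2+p^2\log n}{n}\right).
\]
\end{informal}

The first term is the optimal rate for i.i.d.\ data. To our knowledge, no polynomial bound of either kind was known, even for one hidden layer of sigmoids with real inputs. Our polynomial is larger than the $O(p^2G^2)$ bound of Karpinski and Macintyre \cite{KM} on the VC dimension, and we do not know the best exponents.

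\subsection{Organization}

Section~\ref{sec:prelim} contains definitions, and Section~\ref{sec:examples} gives examples of the samples and classes that we cover. Section~\ref{sec:uc} states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:compare} presents a time series to which our bounds apply and no bound for general VC classes can.

\subsection{Related Work}

Uniform convergence for all VC classes is known under $\beta$-mixing \cite{Yu,MR}, bounded log-influences \cite{DDDJ} and Dobrushin's condition \cite{CLW}. Bounds for networks under a spectral gap or other weak dependence conditions appear in \cite{AK,KW}; they use bounded weights and Lipschitz losses.

Bracketing is a classical way to handle dependence. Adams and Nobel \cite{AN} proved that countable VC classes have finite bracketing numbers under each distribution; see also \cite{vH}. Those numbers need not be bounded uniformly in the distribution. Distribution-free bounds are known for halfspaces and polynomial threshold functions \cite{BKMS,HRS,DGM}. For polynomial inequalities one can also use polynomial partitioning \cite{Guth,TY}. That method relies on B\'ezout's inequality, which fails for transcendental surfaces, and our interest is in the transcendental case. The closest result there is the o-minimal cutting lemma of Chernikov, Galvin and Starchenko \cite{CGS}. It yields $K\eps^{-O(p)}$ brackets, where $K$ is an unspecified constant depending on the class. It rests on cell decomposition, for which the known effective Pfaffian bounds are doubly exponential in the dimension \cite{GV}. Sample complexity is governed by $\log K$, so this does not give a polynomial bound.

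Our proof uses several known ideas. These are vertical decomposition \cite{CEGS}, random sampling of cells \cite{Clarkson}, Khovanskii's Rolle-type elimination \cite{Kh}, and perturbation to regular values as in \cite{KM}. Lemma~\ref{lem:few} is in the spirit of the inference dimension of \cite{KLMZ}. The new ingredient is a recursion in which the number of variables describing a surface does not double with each dimension.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notational Conventions}
The letters $c,C,C'$ and the $O(\cdot)$ notation refer to positive universal constants. We write $\pi_e$ for the projection of a vector to its first $e$ coordinates. When a bound holds with probability $1-\delta$, we mean that it holds on a measurable event of at least that probability.

\subsection{Learning}

Let $Z$ be a measurable space of labeled examples, and let $D$ be a distribution on $Z$. A sample $\bS$ is a random element of $Z^m$, and $\bS(A)$ is the fraction of its entries lying in $A$. For a class $\cA$ of measurable sets, put
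\[
\gap(\cA)=\sup_{A\in\cA}|\bS(A)-D(A)|.
\]
If $\cA$ consists of the error sets of a hypothesis class, this is the largest difference between training and test error. A loss $\ell_h$ with values in $[0,1]$ is handled by taking the sets $\{\ell_h>t\}$ and integrating over $t$.

An \emph{$\eps$-bracket} is a pair of measurable sets $A^-\subseteq A^+$ with $D(A^+\setminus A^-)\le\eps$. It covers $A$ if $A^-\subseteq A\subseteq A^+$. Let $\Nb(\eps)$ be the least number such that, for every $D$, the class $\cA$ is covered by that many $\eps$-brackets.

\subsection{Concentrated samples}

\begin{definition}[Effective sample size]
The sample has \emph{Hoeffding size} $n$ if, for all measurable $A$ and all $t>0$,
\[
\Pr\big[|\bS(A)-D(A)|>\sqrt{t/n}\big]\le 2e^{-t}.
\]
It has \emph{Bernstein size} $n$ if the same holds with $\sqrt{D(A)t/n}+t/n$ in place of $\sqrt{t/n}$.
\end{definition}

\subsection{Pfaffian classes}

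Analytic functions $f_1,\dots,f_k\colon\R^p\to\R$ form a \emph{Pfaffian chain} of order $k$ if there are polynomials $P_{il}$ with
\begin{equation}\label{eq:chain}
\frac{\partial f_i}{\partial\theta_l}=P_{il}(\theta,f_1,\dots,f_i)\qquad(i\le k,\ l\le p).
\end{equation}
A \emph{Pfaffian function} is a polynomial $Q(\theta,f_1,\dots,f_k)$. Its \emph{degrees} are those of $Q$ and of the $P_{il}$.

\begin{definition}[Pfaffian family and class]\label{def:pf}
Let $p,k\ge1$ and $\Delta\ge2$. A \emph{Pfaffian family} of format $(p,k,\Delta)$ consists of functions $g_z(\theta)=Q(\theta,f^z(\theta))$, measurable in $z\in Z$. Here each $f^z=(f_1^z,\dots,f_k^z)$ solves \eqref{eq:chain}, and the polynomials $Q,P_{il}$ have degree at most $\Delta$ and do not depend on $z$.

A class $\{A_\theta:\theta\in\R^p\}$ is \emph{Pfaffian} of format $(p,k,\Delta,s)$ if there are $s$ such families $g^1,\dots,g^s$ for which $\one[z\in A_\theta]$ is a measurable function of $z$ and the bits $\one[g^i_z(\theta)>0]$. Its \emph{complexity} is
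\[
E=p^4k^2+p^2k\log\Delta+p^2\log s .
\]
\end{definition}

An example enters only by selecting a solution of a fixed differential system. In particular, a real input feature is a chain element that is constant in $\theta$, and it counts towards $k$.

\section{Motivation and examples}\label{sec:examples}

Many samples are known to be concentrated.
\begin{enumerate}
\item A sample with marginals $D$ and Dobrushin coefficient $\alpha<1$ has Bernstein size $(1-\alpha)m/2$ \cite[Section 3]{CLW}.
\item A stationary reversible Markov chain with spectral gap $\gamma$ has Bernstein size $c\gamma m$, regardless of the number of states \cite[Theorem 3.3]{Paulin}. This models data gathered by crawling a social network.
\item A stationary sequence with exponentially decaying $\alpha$-mixing coefficients has Hoeffding size proportional to $m/(\log m\log\log m)$, with a constant depending on the decay rate \cite{MPR}.
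\item A determinantal sample of fixed size $m$ has Bernstein size $cm$ with respect to its normalized intensity. Indeed, its counts are distributed as sums of independent Bernoulli variables \cite{HKPV}.
\end{enumerate}

For the hypothesis classes, define a \emph{network} of size $G$ to be a sequence of $G$ real inputs and gates. Each gate has an argument $h$, which is a polynomial of degree at most two in the $p$ weights, the inputs and the earlier gates. The gate outputs one of
\[
h,\quad \max(h,0),\quad e^h,\quad \frac1{1+e^{-h}},\quad \tanh h,\quad \log(1+e^h),\quad \int_{-\infty}^h e^{-t^2/2}\,dt .
\]
We also allow $1/h$, $h^{-1/2}$ and $\log h$, provided that $h$ is positive for all weights and inputs whenever each ReLU gate is replaced by zero or by the identity. This includes GELU, softmax, and layer normalization with its usual positive offset. It therefore includes transformers of a given context length.

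\begin{lemma}\label{lem:net}
Suppose that membership of $z$ in $A_\theta$ is determined by $z$ and by which gates have a positive argument. Then $\{A_\theta\}$ is a Pfaffian class with $E=O(p^4G^2)$.
\end{lemma}

\begin{proof}
Replace each ReLU gate by zero or by the identity. List the inputs and gates in order. Before $\log(1+e^h)$, the Gaussian integral and $\log h$, insert $1/(1+e^{-h})$, $e^{-h^2/2}$ and $1/h$, respectively. Each non-input $y$ in this list satisfies $dy=q\,dh$, where $q$ is a polynomial of degree at most three in the weights and the entries up to $y$. The list is thus a chain of order at most $2G$, and the degree in \eqref{eq:chain} grows by at most four per entry. Every argument is a Pfaffian family of format $(p,2G,8G)$. Over all replacements there are at most $G2^G$ families. Their signs determine the true signs, one gate after another.
\end{proof}

\section{Uniform Convergence for Concentrated Data}\label{sec:uc}

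\begin{theorem}[Brackets for Pfaffian Classes]\label{thm:br}
Every Pfaffian class satisfies, for $0<\eps<1$,
\[
\log\Nb(\eps)\le C\big(E+p^2\log(1/\eps)\big).
\]
\end{theorem}

The uniform distribution on a shattered set shows that $\log_2\Nb(1/2)$ is at least half the VC dimension. Since sigmoid networks can have VC dimension quadratic in their number of weights \cite{KS}, no linear bound is possible.

\begin{theorem}[Uniform Convergence under Concentration]\label{thm:uc}
Let $\cA$ be a Pfaffian class of complexity $E$ and VC dimension at most $V\ge1$. Let $n\ge2$ and $0<\delta\le1/2$, and put $E_n=E+p^2\log n$.
\begin{enumerate}
\item For any sample and $0<\eps<1$, we have $\gap(\cA)\le2\eps$ except with probability
\[
e^{CE}\eps^{-Cp^2}\sup_{B}\Pr\big[|\bS(B)-D(B)|>\eps\big].
\]
\item If the sample has Hoeffding size $n$, then with probability $1-\delta$,
\[
\gap(\cA)\le C\sqrt{\frac{E_n+\log(1/\delta)}{n}}.
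\]
\item If the sample has Bernstein size $n$, then with probability $1-\delta$,
\[
\gap(\cA)\le C\sqrt{\frac{V+\log(1/\delta)}{n}}+\frac{CE_n}{n}.
\]
Also with probability $1-\delta$, every $A\in\cA$ with $\bS(A)=0$ has $D(A)\le C(E_n+\log(1/\delta))/n$.
\end{enumerate}
\end{theorem}

Every empirical risk minimizer has excess risk at most $2\,\gap(\cA)$, so these are also agnostic learning bounds. The assumption in part 2 is essentially necessary. Any single measurable set is a Pfaffian class of constant format, so the conclusion implies the assumption up to a logarithmic factor.

\section{Proofs for Section~\ref{sec:uc}}\label{sec:proofs}

The proof of Theorem~\ref{thm:br} has three steps.
\begin{enumerate}
\item For each set $R$ of examples we construct a \emph{barrier} $\Sigma(R)\subseteq\R^p$. It is a union of many pieces, each described by $O(pk)$ variables (Section~\ref{sec:barrier}).
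\item We show that the barrier of only $2^{p+1}$ examples from $R$ separates a given parameter from the zeros of all $g_z$ with $z\in R$ (Section~\ref{sec:few}).
\item It follows that, for a suitable random $R$, few of the functions $g_z$ vanish in any relevant cell of the barrier. These cells give the brackets (Section~\ref{sec:brproof}). The set $R$ is exponentially large, but only $\log|R|$ enters the logarithm of the number of cells.
\end{enumerate}

Ordinary vertical decomposition finds a floor and a ceiling, projects all obstructions to one dimension lower, and recurses. The size of the description doubles in each projection. We avoid this by two changes. The floor and the ceiling get separate recursions. Also, the silhouette of a surface is not projected. It is enclosed in a surface that depends on one fewer element of the chain.

\subsection{Preliminaries: counting components}

\begin{theorem}[Khovanskii \cite{Kh}; see {\cite[Section 3]{GV}}]\label{thm:kh}
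Consider Pfaffian functions on $\R^N$ with a common chain of order $r$ and degrees at most $\beta\ge2$. Their common zero set has at most $\exp\big(C(r^2+(N+r)\log(N\beta))\big)$ connected components.
\end{theorem}

A \emph{piece of degree $\beta$} is a set $\{\theta\in\R^p:\pi_e\theta\in\pi_e(Y)\}$. Here $e\le p\le N\le4pk$, and $Y\subseteq\R^N$ is the compact common zero set of Pfaffian functions with a common chain of order at most $pk$ and degrees at most $\beta$.

\begin{lemma}\label{lem:count}
The complement of a union of $K\ge1$ pieces of degree $\beta$ has at most
\[
K^{p+1}\exp\big(C(p^4k^2+p^2k\log\beta)\big)
\]
bounded connected components.
\end{lemma}

\begin{proof}
If piece $i$ is given by $e$ and $Y=\{H=0\}$, set
\[
F_i(\theta,w)=|H(\xi)|^2+|\pi_e\xi-\pi_e\theta|^2+(|\xi|^2+\xi_0^2-\rho^2)^2,\qquad w=(\xi,\xi_0),
\]
with $\rho$ large. Then $F(\theta)=\min_{i,w}F_i(\theta,w)$ is continuous and vanishes exactly on the pieces.

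Fix $a\in\R^p$. On each bounded component, $\log F(\theta)-\langle a,\theta\rangle$ attains a maximum. At that point, $a$ lies in the convex hull of the vectors $\nabla_\theta\log F_i(\theta,w)$, taken over the compact set of minimizing pairs $(i,w)$. Otherwise a separating direction would increase the function. By Carath\'eodory's theorem, there are indices $i_0,\dots,i_p$ for which the maximizer extends to a solution $(\theta,\sigma,\mu,w_0,\dots,w_p)$ of
\begin{gather}
\sigma F_{i_j}(\theta,w_j)=1,\qquad \nabla_wF_{i_j}(\theta,w_j)=0\quad(0\le j\le p),\qquad \textstyle\sum_j\mu_j=1,\label{eq:kkt}\\
\ell:=\textstyle\sigma\sum_j\mu_j\nabla_\theta F_{i_j}(\theta,w_j)=a.\label{eq:tilt}
\end{gather}

The real analytic set \eqref{eq:kkt} is a countable union of submanifolds. On each of them, differentiating the first equations and averaging with weights $\mu_j$ gives $\langle\ell,d\theta\rangle=-d\sigma/\sigma$. Hence $\sum_l d\ell_l\wedge d\theta_l=0$. By Sard's theorem, choose $a$ to be a regular value of $\ell$ on all these submanifolds, for all tuples of indices. Let $\zeta$ be tangent to a fiber $\{\ell=a\}$, and let $\zeta'$ be any tangent vector of the submanifold at the same point. Evaluating the two-form gives $\langle d\ell(\zeta'),d\theta(\zeta)\rangle=0$. Since $d\ell$ is onto, $d\theta(\zeta)=0$.

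Thus $\theta$ takes countably many values on the solutions of \eqref{eq:kkt}--\eqref{eq:tilt}, and so it is constant on each connected component of the solution set. The system has $O(p^2k)$ variables, chain order $O(p^2k)$ and degrees $O(\beta)$. Apply Theorem~\ref{thm:kh} to each of the $K^{p+1}$ tuples.
\end{proof}

\subsection{Construction of the barrier}\label{sec:barrier}

In this subsection and the next, fix one Pfaffian family over a finite set $Z$, and a nonempty finite set $\Theta\subseteq\R^p$. For $u\in\R^N$ with $N\ge p$, write
\[
f^z_{\le j}(u)=(f^z_1(\pi_pu),\dots,f_j^z(\pi_pu)).
\]

\paragraph{Stages and tests.}
Let $0\le d\le p$, and let $X=\{H=0\}$ be compact, where $H\colon\R^N\to\R^{N-d}$ is smooth. Its \emph{slices} are
\[
X_e=\{u\in X:\pi_eu\in\pi_e\Theta\},\qquad 0\le e\le d.
\]
Call $X$ \emph{regular} if $(H,\pi_e)$ is a submersion at every point of $X_e$, for every $e\le d$. Then $X_e$ is a compact manifold of dimension $d-e$. In particular, $X=X_0$ is smooth and $X_d$ is finite.

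A \emph{test} of level $j\in\{0,\dots,k\}$ is a pair $\tau=(\Phi,j)$, where $\Phi(u,y)$ is smooth on $\R^N\times\R^{k+1}$ and $\Phi(u,y)/|y|\to\infty$ as $|y|\to\infty$, uniformly over $u\in X$. Its \emph{free variables} are $w=(y_{j+1},\dots,y_{k+1})$. Its value on an example $z$ is the continuous function
\[
\tau_z(u)=\min_w\Phi_z(u,w),\qquad\text{where }\Phi_z(u,w)=\Phi(u,f^z_{\le j}(u),w).
\]
A test of level zero does not depend on the example. A \emph{stage} of dimension $d$ is a regular $X$ together with a finite set $\cT$ of tests.

A \emph{lowering} of $\tau$ is a test $\tau'=(\Phi-\lambda,j)$, with $\lambda(u,y)$ affine, such that for all $z\in Z$,
\begin{align}
\tau_z(u)\le0&\ \Longrightarrow\ \tau'_z(u)<0&&\text{for }u\in X,\label{eq:L1}\\
\tau_z(u)>0&\ \Longrightarrow\ \tau'_z(u)>0&&\text{for }u\in X_d.\label{eq:L2}
\end{align}
The admissible $\lambda$ contain a nonempty open set. Indeed, $\{\Phi\le0\}$ is compact in $X\times\R^{k+1}$, and $\Phi/(1+|y|)$ is bounded away from zero on the finitely many affine subspaces involved in \eqref{eq:L2}. So every $\lambda$ close enough to a sufficiently small positive constant works. We may therefore choose a lowering outside any given null set.

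\paragraph{Eliminating one element of the chain.}
Let $(X,\cT)$ be a stage with $d\ge1$. Define a vector field $v$ by
\[
\langle v(u),\xi\rangle=\det(\nabla H_1,\dots,\nabla H_{N-d},\nabla u_1,\dots,\nabla u_{d-1},\xi).
\]
Then $v\ne0$ exactly where $(H,\pi_{d-1})$ is a submersion, and there $v$ is tangent to the fibers of $\pi_{d-1}$ on $X$. Likewise, $v_d\ne0$ exactly where $(H,\pi_d)$ is a submersion. For a test $\tau=(\Phi,j)$ put
\[
\partial\Phi=\langle v,\nabla_u\Phi\rangle+\sum_{i\le j}\sum_{l\le p}v_l\,P_{il}(\pi_pu,y_1,\dots,y_i)\,\frac{\partial\Phi}{\partial y_i}.
\]
This function does not depend on $z$. Because \eqref{eq:chain} is triangular,
\begin{equation}\label{eq:deriv}
(\partial\Phi)(u,f^z_{\le j}(u),w)=\langle v(u),\nabla_u\Phi_z(u,w)\rangle .
\end{equation}
Define
\[
\Phi^\flat=\Phi^2+|\nabla_w\Phi|^2+(\partial\Phi)^2 .
\]
If $j\ge1$, then $\tau^\flat=(\Phi^\flat,j-1)$ is a test, and we call $\tau$ \emph{good} if $\tau^\flat_z>0$ on $X_d$ for all $z$. If $j=0$, we call $\tau$ good if $\Phi^\flat>0$ on $X_{d-1}\times\R^{k+1}$.

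\begin{lemma}\label{lem:good}
Every test has a good lowering.
\end{lemma}

\begin{proof}
Let $r=k+1-j$ be the number of free variables. We must exclude zeros of $(\Phi-\lambda)^\flat$ on finitely many manifolds of dimension $r+1$. For $j\ge1$ these are the sets $\{(u,y):y_{\le j-1}=f^z_{\le j-1}(u)\}$, one for each $u\in X_d$ and $z\in Z$. For $j=0$ the manifold is $X_{d-1}\times\R^{k+1}$. On all of them $v\ne0$.

At each point of these manifolds, the linear map $\lambda\mapsto(\lambda,\nabla_w\lambda,\partial\lambda)$ is therefore onto $\R^{r+2}$. So the pairs consisting of $\lambda$ and a zero form a manifold whose dimension is one less than that of the space of affine functions. Its projection to that space is null.
\end{proof}

For each test in $\cT$, take a good lowering $\tau$. If its level is positive, take a good lowering of $\tau^\flat$ and call it the \emph{successor} of $\tau$. Continue down to level zero. Let $\cT^*$ be the set of all good tests obtained. Then $|\cT^*|\le(k+1)|\cT|$. By goodness and \eqref{eq:L2}, every successor is positive on $X_d$ for every $z$.

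\paragraph{Walls.}
For each $\tau\in\cT^*$ take one further lowering $\hat\tau=(\hat\Phi,j)$. For $z\in Z$, define the \emph{wall}
\[
W_{\tau,z}=\{(u,w):H(u)=0,\ \hat\Phi_z(u,w)=0,\ \nabla_w\hat\Phi_z(u,w)=0\}.
\]
It is compact, and it has a point above every $u\in X$ with $\hat\tau_z(u)=0$.

The map $\lambda\mapsto(\lambda,\nabla_w\lambda)$ is onto at every point. By the parametric transversality theorem, we can choose $\hat\tau$ so that zero is a regular value of $(\hat\Phi_z,\nabla_w\hat\Phi_z)$ on $X_e\times\R^{k+1-j}$, for all $z$ and all $e\le d$. The cases $e<d$ say that $W_{\tau,z}$ is regular of dimension $d-1$. For $e=d$ there are more equations than variables, so
\begin{equation}\label{eq:miss}
\pi_d(W_{\tau,z})\cap\pi_d\Theta=\emptyset .
\end{equation}

The stages $(W_{\tau,z},\cT^*)$ are the \emph{children} of $(X,\cT)$. In a child, the coordinates $w$ of the wall join the ambient coordinates, and the tests in $\cT^*$ are regarded as independent of them. Repeat the construction down to dimension zero, fixing all choices once and for all.

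\paragraph{The barrier.}
For $R\subseteq Z$ we define a closed set $\Sigma_X(R)\subseteq\R^d$. It is empty if $d=0$. Otherwise it is the union of the following sets, where a subset of $\R^{d-1}$ stands for its preimage in $\R^d$:
\begin{enumerate}
\item[(a)] $\pi_d\{u\in X:v_d(u)=0\}$ and $\pi_{d-1}\{u\in X:v(u)=0\}$;
\item[(b)] $\pi_{d-1}\{(u,y)\in X\times\R^{k+1}:\Phi^\flat(u,y)=0\}$, for each $(\Phi,0)\in\cT^*$;
\item[(c)] $\pi_d(W)$ and $\Sigma_W(R)$, for each child $W=W_{\tau,z}$ with $z\in R$.
\end{enumerate}
The barrier grows with $R$. It is disjoint from $\pi_d\Theta$: this follows from regularity for (a), from goodness for (b), and from \eqref{eq:miss} and induction for (c).

\subsection{A few examples protect against all others}\label{sec:few}

\begin{lemma}\label{lem:few}
Let $(X,\cT)$ be a stage of dimension $d$, let $u_0\in X_d$, and let $R\subseteq Z$. There is $R_0\subseteq R$ with $|R_0|\le2^{d+1}-2$ such that the following holds. Every path $\gamma\colon[0,1]\to\R^d\setminus\Sigma_X(R_0)$ starting at $\pi_du_0$ lifts to a path in $X$ starting at $u_0$. Along this lift, $\tau_z$ stays positive for every $(\tau,z)\in\cT\times R$ with $\tau_z(u_0)>0$.
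\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, take $R_0=\emptyset$ and the constant path. For $d\ge1$, put
\[
\cP=\{(\tau,z)\in\cT^*\times R:\tau_z(u_0)>0\}.
\]
This set is closed under passing to the successor of $\tau$. By \eqref{eq:L1} and \eqref{eq:L2}, it suffices to show that the pairs in $\cP$ stay positive.

\emph{Choice of $R_0$.} The fiber of $\pi_{d-1}$ through $u_0$ is a compact one-dimensional manifold, so its component containing $u_0$ is a circle $\Gamma$. By \eqref{eq:L2}, we have $\hat\tau_z(u_0)>0$ for all pairs in $\cP$. Suppose first that one of these functions $\hat\tau_z$ vanishes on $\Gamma$. Travel from $u_0$ in both directions until the first zeros $u_-$ and $u_+$, which may be the same point. By \eqref{eq:L1}, all $\tau_z$ with $(\tau,z)\in\cP$ are positive on the closed arc traveled.

Above $u_\pm$ there is a point of a wall $W_\pm=W_{\tau_\pm,z_\pm}$ with $z_\pm\in R$. This point lies in the finite slice $(W_\pm)_{d-1}$. Apply the induction hypothesis at it, with the same $R$, to obtain $R_\pm$. Set
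\[
R_0=\{z_-,z_+\}\cup R_-\cup R_+ .
\]
Then $|R_0|\le2+2(2^d-2)$, as required.

\emph{The moving arc.} Let $\gamma$ avoid $\Sigma_X(R_0)$, and put $\bar\gamma=\pi_{d-1}\gamma$. By (a), the paths $\gamma$ and $\bar\gamma$ consist of regular values of the proper maps $\pi_d$ and $\pi_{d-1}$ on $X$. By Ehresmann's theorem, $\gamma$ has a lift $u(t)$ from $u_0$, and the fibers over $\bar\gamma$ form a trivial bundle over $[0,1]$. So there is a continuous $\chi\colon\R\times[0,1]\to X$ such that $\chi(\cdot,t)$ is the universal covering of the circle that continues $\Gamma$ over $\bar\gamma(t)$. Write $u(t)=\chi(x(t),t)$ with $x$ continuous.

By (c) and the induction hypothesis, $\bar\gamma$ lifts to both walls. The projections of these two lifts to $X$ have the form $\chi(x_\pm(t),t)$, where $x_\pm$ are continuous and $[x_-(0),x_+(0)]$ parametrizes the arc around $x(0)$. All pairs in $\cP$ stay positive along both projections. Since $\gamma$ avoids $\pi_d(W_\pm)$, we have $x_-(t)<x(t)<x_+(t)$ for all $t$. It now suffices to prove positivity on the whole strip
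\[
\{(x,t):x_-(t)\le x\le x_+(t)\}.
\]
We already know it at $t=0$ and on the two sides.

\emph{There is no first zero.} If positivity fails, compactness gives a first time $t^*>0$ at which it fails. At that time all pairs in $\cP$ are nonnegative on the arc, and some $\tau_z$ vanishes at an interior point $u^*$. Let $\tau=(\Phi,j)$, and let $w^*$ attain the minimum defining $\tau_z(u^*)$. On the product of the fiber with the space of free variables, $\Phi_z$ has a local minimum of value zero at $(u^*,w^*)$. By \eqref{eq:deriv},
\[
\Phi^\flat(u^*,f^z_{\le j}(u^*),w^*)=0 .
\]
If $j=0$, then $\gamma(t^*)$ lies in part (b) of the barrier, which is impossible. If $j\ge1$, then $\tau_z^\flat(u^*)=0$. By \eqref{eq:L1}, the successor of $\tau$ is strictly negative at $u^*$ on the example $z$. But this pair belongs to $\cP$, so it is nonnegative there. This is a contradiction.

Finally, suppose that none of the $\hat\tau_z$ vanishes on $\Gamma$. Take $R_0=\emptyset$. All pairs in $\cP$ are positive on $\Gamma$, and the last argument applies to the whole moving circle in place of the strip.
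\end{proof}

\subsection{Proof of Theorem~\ref{thm:br}}\label{sec:brproof}

Fix $D$. We first show that every finite $\Theta\subseteq\R^p$ has a partition into at most
\begin{equation}\label{eq:parts}
\exp\big(C(E+p^2\log(1/\eps))\big)
\end{equation}
parts with the following property. For each part, with probability at least $1-\eps$ over $z\sim D$, all $s$ bits $\one[g^i_z(\theta)>0]$ are constant on the part.

Only finitely many patterns of bits occur on $\Theta$. Keeping one example for each pattern, we may assume that $Z$ is finite. After subtracting a small positive constant from each $Q$, we may also assume that $g^i_z(\theta)\ne0$ for $\theta\in\Theta$. This does not change the bits. Fix one of the $s$ families, and put $E_0=p^4k^2+p^2k\log\Delta$.

\paragraph{The initial stage.}
Let $X=\{u\in\R^{p+1}:|u|^2=\rho^2\}$, where $\rho>\max_{\theta\in\Theta}|\theta|$. This sphere is regular of dimension $p$. Choose $\rho_1$ larger than all $|f^z|$ on $X$, and take a single test of level $k$:
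\[
\Phi(u,y)=Q(\pi_pu,y_1,\dots,y_k)^2+(|y|^2-\rho_1^2)^2 .
\]
Its value on $z$ is $g_z(\pi_pu)^2$. Write $\Sigma(R)$ for the barrier of this stage. Call a component of $\R^p\setminus\Sigma(R)$ an \emph{$R$-cell} if it meets $\Theta$. Part (a) of the barrier contains $\{|\theta|=\rho\}$, so cells are bounded. They are open and hence path connected. Lemma~\ref{lem:few} gives the following, with $T=2^{p+1}$.
\begin{itemize}
\item[$(*)$] For all $\theta\in\Theta$ and $R\subseteq Z$, there is $R_0\subseteq R$ with $|R_0|\le T$ such that no $g_z$ with $z\in R$ vanishes on the $R_0$-cell of $\theta$.
\end{itemize}

\paragraph{Counting cells.}
Passing to a child adds at most $k+1$ variables and the chain of one example. So every set in (a), (b) or of the form $\pi_d(W)$, at any stage, is described by at most $p+1+p(k+1)\le4pk$ variables and a chain of order at most $pk$. Its preimage in $\R^p$ is therefore a piece.

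To bound the degrees, suppose that the equations and tests of a stage in $\R^N$ have degrees at most $\beta\ge\Delta$. Differentiation raises a degree by at most $\Delta$, so $v$ has degree at most $2N\beta$. Hence $\deg\Phi^\flat\le2(\deg\Phi+3N\beta)$. This operation is applied at most $k+1$ times in succession, so all functions constructed at the stage have degree at most $2^{k+4}N\beta$. The initial degree is at most $2\Delta$. All pieces therefore have degree at most $2\Delta(2^{k+6}pk)^p$.

Every $\cT^*$ has at most $L=(k+1)^p$ tests. If $|R|\le M$, where $M\ge1$, each stage contributes at most $4LM$ pieces of its own and uses at most $LM$ children. So $\Sigma(R)$ has at most $4p(LM)^p$ pieces. By Lemma~\ref{lem:count}, the complement of a union of $s$ such barriers has at most
\begin{equation}\label{eq:cells}
\exp\big(C(E_0+p^2\log M+p\log s)\big)
\end{equation}
bounded components. In particular, if $|R_0|\le T$, there are at most $e^{CE_0}$ $R_0$-cells.

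\paragraph{Sampling.}
Put $\eta=\eps/s$. Call a cell \emph{bad} if $g_z$ has a zero in it with probability more than $\eta$. Let $R$ consist of $M$ independent draws from $D$. These draws are only a tool for constructing the brackets, and are unrelated to $\bS$.

Fix at most $T$ of the indices and condition on their values $R_0$. A given bad $R_0$-cell is free of zeros for all the remaining draws with probability at most $e^{-\eta(M-T)}$. The probability that this occurs for some set of indices and some bad cell is at most
\[
(M+1)^Te^{CE_0}e^{-\eta(M-T)}.
\]
This is less than one for $M=\lceil C'(TE_0/\eta)^2\rceil$. Fix an outcome $R$ for which it does not occur. Then the cells provided by $(*)$ are not bad. Since $\Sigma(R_0)\subseteq\Sigma(R)$, no $R$-cell is bad.

Do this for each of the $s$ families. Partition $\Theta$ according to the components of the complement of all $s$ barriers. On each component that meets $\Theta$, all $s$ signs are constant with probability at least $1-\eps$. Moreover,
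\[
p^2\log M=O\big(p^3+p^2\log E_0+p^2\log(s/\eps)\big)=O\big(E+p^2\log(1/\eps)\big).
\]
So \eqref{eq:cells} gives \eqref{eq:parts}.

\paragraph{All real parameters.}
Add a parameter $b$, and replace each $g^i_z$ by $g^i_z-b$. This defines a Pfaffian class $\{A_{\theta,b}\}$ with $p+1$ parameters. Apply the finite statement to finite sets increasing to $\mathbb{Q}^{p+1}$. By K\H{o}nig's lemma, $\mathbb{Q}^{p+1}$ has a coloring with a number of colors of the form \eqref{eq:parts}, such that every finite monochromatic set has the stated property. For each color, let $A^-$ be the intersection and $A^+$ the union of its sets $A_{\theta,b}$. These are measurable, and continuity of measure gives $D(A^+\setminus A^-)\le\eps$.

Given any $\theta\in\R^p$, choose rational $\theta_r$ with $|\theta_r-\theta|\le r^{-2}$. Each $g_z^i$ is locally Lipschitz. So for each $z$ and all large $r$, we have $g^i_z(\theta_r)>1/r$ if and only if $g^i_z(\theta)>0$. Thus $A_{\theta_r,1/r}$ converges pointwise to $A_\theta$. Some color occurs infinitely often in this sequence, and its bracket covers $A_\theta$. \qed

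\subsection{Proof of Theorem~\ref{thm:uc}}

The deduction from Theorem~\ref{thm:br} uses standard bracketing and chaining arguments. Suppose that both ends of every $\eps$-bracket in a cover deviate by at most $\eps'$. Then $\gap(\cA)\le\eps+\eps'$. A union bound with $\eps'=\eps$ gives part 1. Taking $\eps=1/n$ and $\eps'=\sqrt{\log(4\Nb(\eps)/\delta)/n}$ gives part 2.

For part 3, set $\eps=\sqrt{(V+\log(1/\delta))/n}$. We may assume that $\eps<1$. Let $J=\lceil\log_2(1/\eps)\rceil$. By \cite{Haussler}, for $j\ge1$ the class has a $2^{-j}$-net $\cN_j$ in the distance $D(A\triangle A')$ with $\log|\cN_j|\le CVj$. Put $\cN_0=\{\emptyset\}$.

For $B\in\cN_j$ and $B'\in\cN_{j-1}$, apply the Bernstein assumption to $B\setminus B'$ and $B'\setminus B$ with $t=C'jn\eps^2$. For $C'$ large, the total failure probability is at most $\delta/2$. Given $A\in\cA$, let $A_j$ be its nearest point in $\cN_j$. Then $D(A_j\triangle A_{j-1})\le3\cdot2^{-j}$, and telescoping gives
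\[
|\bS(A_J)-D(A_J)|\le C\sum_{j=1}^J\big(\eps\sqrt{j2^{-j}}+j\eps^2\big)=O(\eps).
\]

Now fix a cover by at most $\Nb(\eps)$ $\eps$-brackets, and let $(A^-,A^+)$ cover $A$. The set $B=(A^+\cup A_J)\setminus(A^-\cap A_J)$ contains $A\triangle A_J$ and has $D(B)\le2\eps$. There are at most $\Nb(\eps)|\cN_J|$ such sets. With $t=\log(4\Nb(\eps)|\cN_J|/\delta)$, all of them satisfy
\[
\bS(B)\le2D(B)+2t/n=O(\eps+E_n/n)
\]
with probability $1-\delta/2$. This bounds the error in replacing $A$ by $A_J$, and proves the first assertion.

For the second, use $(1/n)$-brackets and $t=\log(2\Nb(1/n)/\delta)$. If $\bS(A)=0$, then $\bS(A^-)=0$. With probability $1-\delta$, all such lower ends satisfy $D(A^-)\le\sqrt{D(A^-)t/n}+t/n$. Hence $D(A)\le(3t+1)/n$. \qed

\section{Comparison to Related Work on Time Series}\label{sec:compare}

The bounds of \cite{Yu,MR,DDDJ,CLW} hold for every VC class. Their assumptions must therefore exclude any process on which some class of small VC dimension fails. The following elementary example shows that this excludes even Markov chains with a constant spectral gap.

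\subsection{Example: Crawling an Expander}

\begin{claim}
For every $m\ge2$ there is a stationary reversible Markov chain with spectral gap at least $1/2$, and a class $\cA$ of VC dimension at most two, such that $m$ consecutive states satisfy $\gap(\cA)\ge1/2$ with probability at least $1/2$.
\end{claim}

\begin{proof}
Take a Ramanujan graph with degree at least $\max(2m,18)$ and girth at least $2m$ \cite{LPS}. Its random walk has spectral gap at least $1/2$, and $D$ is uniform. Let $\cA$ consist of the vertex sets of simple paths with at most $m$ vertices.

If three vertices were shattered, they would lie on one such path, and a second path would contain the outer two but not the middle one. This would create a cycle of length less than $2m$. So the VC dimension is at most two.

With probability at least $1/2$ the walk never backtracks. Its own vertex set $A$ then belongs to $\cA$, and it has $\bS(A)=1$ and $D(A)\le1/2$.
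\end{proof}

This sample has Bernstein size $cm$, so the Pfaffian assumption in Theorem~\ref{thm:uc} cannot be replaced by a bound on the VC dimension. Now attach arbitrary feature vectors and labels to the vertices of the same graph, and train any network from Section~\ref{sec:examples} on the crawl. Lemma~\ref{lem:net} and Theorem~\ref{thm:uc} bound its generalization gap, with probability $1-\delta$, by
\[
O\left(\sqrt{\frac{V+\log(1/\delta)}{m}}+\frac{p^4G^2+p^2\log m}{m}\right).
\]
This bound does not depend on the size of the graph, so it applies to crawls far shorter than the mixing time.

\end{document}
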